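# Simulated Annealing Misses the Algorithmic Threshold for High-Order Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In tensor PCA of order $k$ and dimension $N$, efficient algorithms recover the spike at signal strength about $N^{k/4}$. Das and Schramm recently asked whether Glauber dynamics can do the same from a uniformly random start, using only a temperature schedule. We give a negative answer for every $k\ge 6$ and every cooling schedule with inverse temperatures at most $N^{o(1)}$, a range that includes the glassy phase. Up to signal strength $N^{(2k-5)/4-\gamma}$, for any $\gamma>0$, the chain stays uncorrelated with the spike for stretched-exponential time, even with restarts. For the usual schedules the exponent improves to $(k-2)/2-\gamma$, which covers $k=5$. For sparse tensor PCA we obtain a polynomial gap for every $k\ge3$. The proofs rest on a general stability theorem: a small change of the energy has an effect on an annealed reversible chain that grows only logarithmically with the running time, however slowly the chain mixes.

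## 1 Introduction

Tensor PCA asks for a hidden vector $v$, given a noisy observation of $v^{\otimes k}$ (Montanari and Richard, 2014). It is a standard model for computational barriers in inference and for nonconvex optimization on random landscapes. Recovery is statistically possible at signal strength $\lambda$ of order $\sqrt N$. The best known efficient algorithms need $\lambda$ of order $N^{k/4}$, up to logarithmic factors (Hopkins et al., 2015). Local search appears to need much more: its conjectured threshold is $N^{(k-1)/2}$ (Ben Arous, Gheissari and Jagannath, 2020).

Averaging can close this last gap (Biroli et al., 2020). Das and Schramm (2026) reach the algorithmic threshold by combining annealed Glauber dynamics with ergodic averaging. In their Section 1.3 they ask whether averaging is necessary, or whether a suitable temperature schedule suffices from a uniformly random start.

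Two obstacles stand in the way of a negative answer. First, bottleneck arguments apply to a chain started from a Gibbs measure restricted to a well. At $\lambda=N^{k/4}$ the relevant well has depth of order $\sqrt N$, whereas passing from the Gibbs measure to the uniform law can cost a factor $e^{\Theta(N)}$. Second, coupling the chain to a copy that sees no spike works only for a limited time. The success of averaging shows that long trajectories do carry information about the spike.

We compare the two chains through their hitting probabilities. These remain close long after the trajectories have become distinguishable.

**Contributions.**

1. Theorem 1 is a perturbation bound for time-inhomogeneous reversible chains. It needs no mixing assumption and depends logarithmically on the number of steps.
2. Theorem 2 and Corollary 3 give stretched-exponential lower bounds for annealing from a random start. They hold polynomially above the algorithmic threshold for $k\ge6$, and for $k=5$ under a mild condition on the schedule.
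3. The same statements give a polynomial gap for sparse tensor PCA of every order $k\ge3$.

Our answer has limits. We obtain no gap in the dense model for $k=3,4$. We also require the total variation of the inverse temperature to be at most an explicit power of the dimension, which excludes zero temperature.

**Organization.** Section 2 defines the models and the algorithm. Section 3 states the stability theorem, and Section 4 states the lower bounds. The proofs are in the Appendix.

**Related work.** For Langevin dynamics on the sphere, Ben Arous, Gheissari and Jagannath (2020) prove recovery above the exponent $(k-1)/2$. Below it, they prove a stretched-exponential lower bound for initial laws of Gibbs type. For sparse models, Ben Arous, Wein and Zadik (2020) and Chen, Sheehan and Zadik (2024) prove bottleneck lower bounds, with initial states that depend on the instance. These results can cover larger signal strengths than ours, but they do not treat annealing from a random start. To our knowledge, Theorem 2 is the first superpolynomial lower bound above the algorithmic threshold that holds from a uniform start in the glassy phase, even at a fixed temperature.

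Jerrum (1992) already pointed to the difficulty of natural starting states and varying temperatures. Chen, Mossel and Zadik (2023) handle the empty start for planted cliques at a range of temperatures. Chen, Mikulincer, Reichman and Wein (2023) construct hard instances for annealing. Gheissari et al. (2023) prove failure of gradient descent by coupling it to the unplanted dynamics until it is absorbed. We also compare with unplanted dynamics, over much longer times.

Classical perturbation bounds for Markov chains scale with the mixing time (Mitrophanov, 2005). We use total entropy dissipation in its place. This quantity also underlies the locally stationary distributions of Liu et al. (2024). We bound it by telescoping a divergence along the schedule, as Chehab et al. (2025) do with the $\chi^2$-divergence in their lower bounds for tempered Langevin dynamics.

Our bound for perturbing conductances, Lemma 5, is a discrete-time form of response inequalities from stochastic thermodynamics (Dechant and Sasa, 2020; Ptaszyński et al., 2024; Kwon et al., 2025). Changing the energy also changes the stationary weights, and Lemma 6, which controls that effect, is our main technical step. Its use of forward and backward martingales is in the spirit of Lyons and Zheng (1988).

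**Notation.** Logarithms are natural unless a base is shown. For nonnegative functions $g,g'$ with the same finite support, $\rho(g,g')$ denotes the maximum of $|\log(g/g')|$ over that support. An interval is a set of consecutive integers, and its length is its cardinality.

## 2 Background

**Tensor PCA.** Fix $k\ge3$. We treat two models together.

- In the *dense* model, $\Omega=\{-1,1\}^N$. We set $s=N$ and $\omega=\sqrt N$. Two states are neighbors if they differ in one coordinate.
- In the *sparse* model, $\Omega$ consists of the vectors in $\{0,1\}^N$ with exactly $s$ ones, where $1\le s\le\sqrt N$. We set $\omega=1$. Two states are neighbors if they differ by moving a single one.

In both cases $\|x\|^2=s$ on $\Omega$, and two random states typically have overlap $O(\omega)$. We observe
$$Y=\lambda s^{-k/2}v^{\otimes k}+W,$$
where $\lambda\ge0$, the spike $v$ is uniform on $\Omega$, and $W$ is an independent tensor with i.i.d. standard Gaussian entries. The energy to be maximized is
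$$H(x)=s^{-(k-1)/2}\langle Y,x^{\otimes k}\rangle=H_0(x)+\frac{\lambda}{\lambda_\star}\Big(\frac{\langle x,v\rangle}{\omega}\Big)^k,\qquad \lambda_\star:=\frac{s^{k-1/2}}{\omega^k}. \tag{1}$$
Here $H_0(x)=s^{-(k-1)/2}\langle W,x^{\otimes k}\rangle$ has law $\mathcal N(0,s)$. In the dense model this is the usual spin-glass normalization, in which the glass transition occurs at constant inverse temperature. The scale $\lambda_\star$ is where the spike begins to change the energy of an uninformative state by a constant.

**Simulated annealing.** Let $Q(x,\cdot)$ be uniform on the neighbors of $x$, and fix a deterministic schedule $\beta_1,\dots,\beta_T\ge0$. The initial state $X_0$ is independent of $(v,W)$, for example uniform. At step $t$ the chain moves from $x$ to $y\ne x$ with probability
$$\tfrac12\,Q(x,y)\,a\big(e^{\beta_t(H(y)-H(x))}\big), \tag{2}$$
and otherwise stays at $x$. The choice $a(z)=z/(1+z)$ gives Glauber dynamics, and $a(z)=\min(1,z)$ gives the Metropolis rule. Our results hold for both. The factor $\frac12$ makes the chain lazy, and Proposition 4 addresses its removal.

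**Schedules.** The *variation* of a schedule is
$$B=1+\beta_1+\sum_{t<T}|\beta_{t+1}-\beta_t|.$$
For a cooling schedule, meaning a nondecreasing one, $B=1+\beta_T$.

A schedule has *$K$ phases* if $\{1,\dots,T\}$ splits into $K$ intervals, within each of which the increments $|\beta_{t+1}-\beta_t|$ form a monotone sequence. Constant, linear, geometric and logarithmic schedules have one phase. A staircase with $K$ steps has $K$ phases, whatever their durations.

## 3 Stability of annealed reversible chains

We allow killing, so that the result applies to hitting probabilities. Let $\mathcal X$ be a finite set and let $\partial$ be an additional absorbing state. An *edge* is an unordered pair of distinct points of $\mathcal X\cup\{\partial\}$.

A *protocol* $\mathcal P=(m_t,c_t)_{t=1}^T$ consists of masses $m_t:\mathcal X\to(0,\infty)$ and conductances $c_t\ge0$ on the edges. All conductances that we compare have the same support. For $\alpha\in(0,1)$, the protocol is *$\alpha$-lazy* if
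$$\sum_{y\ne x}c_t(x,y)\le(1-\alpha)m_t(x)\qquad\text{for all } t \text{ and all } x\in\mathcal X.$$
It defines a chain that moves at step $t$ from $x\in\mathcal X$ to $y\ne x$ with probability $P_t(x,y)=c_t(x,y)/m_t(x)$, and otherwise stays put.

Fix an initial law and a function $\varphi:\mathcal X\to[0,1]$, with $\varphi(\partial)=0$. The *value* of the protocol is $S(\mathcal P)=\mathbb E\,\varphi(X_T)$.

We say that $\mathcal P$ has *budget* $F\ge1$ if
$$\log(T|\mathcal X|)\le F,\qquad \|\log m_1\|_\infty\le F,\qquad \sum_{t<T}\rho(m_t,m_{t+1})\le F.$$
It is *$J$-regular* if $\{1,\dots,T\}$ splits into at most $J$ intervals such that $\rho(c_t,c_{t+1})\le1/\ell$ whenever $t$ and $t+1$ lie in the same interval, of length $\ell$.

**Theorem 1 (Stability).** *Let $\mathcal P=(m_t,c_t)$ and $\mathcal P'=(m'_t,c'_t)$ be $\alpha$-lazy protocols with budget $F$. Suppose that $\rho(m_t,m'_t)\le\varepsilon$ and $\rho(c_t,c'_t)\le\varepsilon$ for all $t$. There is a constant $C$, depending only on $\alpha$, such that the following hold.*

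*(a) If $\mathcal P$ is $J$-regular, then*
$$|S(\mathcal P)-S(\mathcal P')|\le C\varepsilon\sqrt{F+J}\,\log(eT).$$

*(b) If $\sum_{t<T}\rho(c_t,c_{t+1})\le F$, then*
$$|S(\mathcal P)-S(\mathcal P')|\le C\big(\varepsilon F^{3/4}\log(eT)\big)^{2/3}.$$

Appendix A contains the proof. Without killing, the theorem bounds the total variation distance between the two final states. With $\varphi=1$ on $\mathcal X$, it compares survival probabilities.

A direct comparison of the path laws gives a bound of order $\varepsilon\sqrt T$. Part (a) essentially replaces $T$ by $F+J$. The reason is that moves across an edge in opposite directions have cancelling effects on the value. Only net currents contribute, and entropy dissipation limits these currents.

The factor $\sqrt F$ in (a) is necessary. Take $\mathcal X=\{1,\dots,n\}$, $\partial=n+1$, $m(i)=2^i$ and $c(i,i+1)=2^i/4$, and start at $1$. The killing time of this biased walk has mean $\Theta(n)$ and variance $O(n)$. Multiplying $c$ by $e^{-\varepsilon}$ multiplies the mean by $e^{\varepsilon}$. If $\varepsilon$ is a large multiple of $n^{-1/2}$ and $T$ lies midway between the two means, Chebyshev's inequality separates the survival probabilities by $1/2$. Here $F=O(n)$ and $J=1$.

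## 4 Slow recovery for simulated annealing

The spike is a large perturbation of $H_0$ near $v$. On uninformative states, however, (1) shows that it is tiny. Theorem 1 therefore applies to the chain killed when it leaves those states.

**Theorem 2 (Lower bound).** *For every $k\ge3$ there is $c_k>0$ with the following property. In either model, let $N\ge55$, and consider a schedule of length $T$ with variation $B$ and $K$ phases. Let $L\ge\log(NT)$. If*
$$\lambda\le\frac{c_k\,\lambda_\star}{L^{2k+2}\,\min\big\{B^{7/4}s^{3/4},\ B\sqrt{Bs+K}\big\}}, \tag{3}$$
*then the chain (2) satisfies*
$$\mathbb P\Big(\max_{0\le t\le T}|\langle X_t,v\rangle|>10L^2\omega\Big)\le3e^{-L}.$$

The proof is in Appendix B.1. The probability is over the instance and the chain. The first term of the minimum in (3) does not involve $K$, so it applies to schedules of any shape. Since the conclusion concerns all iterates, returning the best state seen does not help. The failure probability is also small enough to rule out restarts.

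**Corollary 3.** *Fix $k\ge3$, $b>0$ and $\gamma\in(0,1]$. In the sparse model, assume that $s$ is at least a fixed positive power of $N$. Put $L=s^{\gamma/(4k+4)}$. Consider at most $e^{L/2}$ runs on the same instance, each of length at most $e^{L/2}$. Suppose that each run has $B\le s^b$ and satisfies one of the following:*

1. *$\lambda\le\lambda_\star\, s^{-3/4-7b/4-\gamma}$;*
2. *$K\le s$ and $\lambda\le\lambda_\star\, s^{-1/2-3b/2-\gamma}$.*

*Then, for large $N$, with probability at least $1-3e^{-L/2}$, every iterate of every run has $|\langle X_t,v\rangle|\le10L^2\omega=o(s)$.*

The table shows the resulting scales for $B=s^{o(1)}$, ignoring arbitrarily small powers of $s$. In the sparse model, the efficient algorithm simply thresholds the diagonal entries of $Y$.

| Model | Efficient recovery | Every schedule fails below | Schedules with $K\le s$ fail below | $\lambda_\star$ |
|---|---|---|---|---|
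| Dense | $N^{k/4}$ | $N^{(2k-5)/4}$ | $N^{(k-2)/2}$ | $N^{(k-1)/2}$ |
| Sparse | $s^{k/2}$ | $s^{k-5/4}$ | $s^{k-1}$ | $s^{k-1/2}$ |

At the algorithmic threshold, the corollary also allows polynomially low temperatures and polynomially many reheatings. In the dense model with $\lambda=N^{k/4+o(1)}$, it applies to every schedule when $b<(k-5)/7$, and to schedules with $K\le N$ when $b<(k-4)/6$. In the sparse model with $\lambda=s^{k/2+o(1)}$, it applies to every schedule when $b<(2k-5)/7$.

At bounded inverse temperature, Glauber dynamics needs no added laziness.

**Proposition 4.** *In the dense model, take $a(z)=z/(1+z)$ and remove the factor $\frac12$ from (2). Suppose that $\beta_t\le\bar\beta$ for all $t$. Then Theorem 2 holds with a constant $c_{k,\bar\beta}>0$ in place of $c_k$, and with probability bound $3e^{-L}+e^{-N/2}$.*

Corollary 3 and Proposition 4 are proved in Appendix B.2.

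## 5 Conclusion

Annealed reversible chains are stable under small changes of the energy, for times far beyond the reach of coupling. As a result, schedules of moderate variation cannot bring Glauber dynamics to the algorithmic threshold of high-order tensor PCA. The proof uses almost nothing about the noise, only its independence from the spike and a bound on $|H_0|$.

Several cases remain open. In the dense model these are $k=3,4$, and $k=5$ for arbitrary schedules. The example in Section 3 shows that the factor $\sqrt F$ cannot be removed from Theorem 1, so reaching $\lambda_\star$ will need an additional idea. Our bounds also do not cover schedules chosen from the data, zero temperature, or the posterior inverse temperature $\lambda/\sqrt s$ at the algorithmic threshold.

# Appendix

## A Stability of annealed reversible chains

In this appendix, $\lesssim$ hides constants that depend only on $\alpha$. Appendix A.1 derives Theorem 1 from two lemmas. Appendix A.2 establishes the basic estimates, and Appendix A.3 proves the two lemmas.

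### A.1 Proof of Theorem 1

We change conductances and masses separately.

**Lemma 5 (Changing conductances).** *Let $(m_t,c_t)$ and $(m_t,c'_t)$ be $\alpha$-lazy protocols with budget $F$. If $\rho(c_t,c'_t)\le\varepsilon$ for all $t$, their values differ by $\lesssim\varepsilon\sqrt F$.*

**Lemma 6 (Changing masses).** *Let $(m_t,c_t)$ and $(m'_t,c_t)$ be $\alpha$-lazy, $J$-regular protocols with budget $F$. If $\rho(m_t,m'_t)\le\varepsilon$ for all $t$, their values differ by $\lesssim\varepsilon\sqrt{F+J}\log(eT)$.*

We will choose conductances $\tilde c_t\le\min(c_t,c'_t)$ and pass through the protocols
$$(m,c)\ \longrightarrow\ (m,\tilde c)\ \longrightarrow\ (m',\tilde c)\ \longrightarrow\ (m',c').$$
All four are $\alpha$-lazy and have budget $F$. Lemma 5 applies to the first and last arrows, and Lemma 6 to the middle one.

**Step 1: regular protocols.** Take $\tilde c_t=e^{-\varepsilon}c_t$. The two middle protocols are $J$-regular, and $\tilde c_t$ is within $\rho$-distance $2\varepsilon$ of both $c_t$ and $c'_t$. The lemmas give (a).

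**Step 2: general protocols.** Put $\delta=(\varepsilon\log(eT))^{2/3}$. Values lie in $[0,1]$, so we may assume $0<\delta\le1$. Then $\varepsilon\le\delta$.

Split $\{1,\dots,T\}$ greedily into maximal intervals within which the sum of $\rho(c_t,c_{t+1})$ is at most $\delta$. Each interval except the last, together with the transition that follows it, contributes more than $\delta$ to the total. There are therefore at most $1+F/\delta$ intervals.

Let $t^-$ be the first point of the interval containing $t$, and put $\tilde c_t=e^{-\varepsilon-\delta}c_{t^-}$. Then $\tilde c_t\le\min(c_t,c'_t)$, and $\tilde c_t$ is within $\rho$-distance $4\delta$ of both. It is constant on each interval, so the middle protocols are $(1+F/\delta)$-regular. Hence
$$|S(\mathcal P)-S(\mathcal P')|\lesssim\delta\sqrt F+\varepsilon\log(eT)\sqrt{F/\delta}=2\delta\sqrt F,$$
which is (b). ∎

### A.2 Dissipation and variance

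Fix an $\alpha$-lazy protocol with budget $F$. Functions on $\mathcal X$ are extended by zero at $\partial$. Orient each edge $e=\{x,y\}$ arbitrarily, and write $\nabla g(e)=g(y)-g(x)$. For $x\in\mathcal X$, set
$$D_tg(x)=\sum_{y\ne x}c_t(x,y)\big(g(y)-g(x)\big).$$
Then $P_tg=g+D_tg/m_t$, and summation by parts gives
$$\sum_{x\in\mathcal X}g'(x)D_tg(x)=-\sum_e c_t\,\nabla g'\,\nabla g. \tag{4}$$

For $x\in\mathcal X$, define
$$p_t(x)=\mathbb P(X_t=x),\qquad h_t=\frac{p_{t-1}}{m_t},\qquad f_t=P_{t+1}\cdots P_T\,\varphi.$$
Symmetry of $c_t$ gives $p_t=m_tP_th_t$. Laziness gives $p_t\ge\alpha p_{t-1}$. We use three quadratic quantities:
$$\sigma_t=\sum_e c_t\big(\nabla\sqrt{h_t}\big)^2,$$
$$A_t(g)=\sum_{e=\{x,y\}}c_t\,\big(h_t(x)+h_t(y)\big)(\nabla g)^2,$$
$$R_t(r)=\sum_{e=\{x,y\}}c_t\,\min\big(h_t(x),h_t(y)\big)(\nabla r)^2.$$
We abbreviate $A_t=A_t(f_t)$.

Laziness enters through the following fact:
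$$\mathbb P(Z=z)\ge\alpha\quad\Longrightarrow\quad\operatorname{Var}Z\ge\alpha\,\mathbb E(Z-z)^2. \tag{5}$$
Indeed, Cauchy–Schwarz gives $(\mathbb E(Z-z))^2\le(1-\alpha)\mathbb E(Z-z)^2$.

**Lemma 7.** *We have $\sum_t\sigma_t\le10F/\alpha$ and $\sum_tA_t\le1/\alpha$.*

*Proof.* The process $f_t(X_t)$ is a martingale in $[0,1]$, so the expected conditional variances of its steps sum to at most $1$. Also,
$$A_t=\mathbb E\big(f_t(X_t)-f_t(X_{t-1})\big)^2.$$
Applying (5) conditionally on $X_{t-1}$ proves the second claim.

For the first claim, let $\Phi(z)=z\log z$, with $\Phi(0)=0$, and set
$$E_t=\sum_{x\in\mathcal X}m_t(x)\big[P_t(\Phi\circ h_t)(x)-\Phi(P_th_t(x))\big].$$
The inequality $z\log(z/w)-z+w\ge(\sqrt z-\sqrt w)^2$ shows that $\mathbb E\Phi(Z)-\Phi(\mathbb EZ)\ge\operatorname{Var}\sqrt Z$ for every $Z\ge0$. Apply this to the value of $h_t$ after one step from $x$, and then use (5). Summing over $x$ gives $E_t\ge\alpha\sigma_t$.

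On the other hand, $p_t=m_tP_th_t$ and (4) give
$$E_t=\sum_xp_{t-1}\log\frac{p_{t-1}}{m_t}-\sum_xp_t\log\frac{p_t}{m_t}-\sum_xc_t(x,\partial)\Phi(h_t(x)). \tag{6}$$
We use $|\log m_t|\le2F$ and the elementary bound $-\Phi(z)\le uz+e^{-u}$, valid for all real $u$. Taking $u=\log|\mathcal X|$ gives $-\sum_x p_T\log p_T\le F+1$. The first two terms of (6), summed over $t$, therefore contribute
$$\sum_xp_0\log\frac{p_0}{m_1}+\sum_{t<T}\sum_xp_t\log\frac{m_t}{m_{t+1}}-\sum_xp_T\log\frac{p_T}{m_T}\le F+F+(3F+1).$$

For the last term of (6), take $u=3F$. The sum $\sum_{t,x}c_t(x,\partial)h_t(x)$ is a killing probability, so it is at most $1$. Moreover, $\sum_{t,x}c_t(x,\partial)\le T|\mathcal X|e^{2F}\le e^{3F}$. This term thus contributes at most $3F+1$. In total, $\sum_tE_t\le8F+2\le10F$. ∎

**Lemma 8.** *For every $r:\mathcal X\to[-1,1]$ and $g:\mathcal X\to\mathbb R$,*
$$\sum_ec_t\,|\nabla(rh_t)|\,|\nabla g|\le\big(4\sigma_t+R_t(r)\big)^{1/2}A_t(g)^{1/2}.$$

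*Proof.* Write $h=h_t$, and label an edge so that $h(x)\ge h(y)$. Then
$$r(x)h(x)-r(y)h(y)=r(x)\big(h(x)-h(y)\big)+h(y)\big(r(x)-r(y)\big).$$
Since $(\nabla h)^2\le2(h(x)+h(y))(\nabla\sqrt h)^2$ and $2h(y)\le h(x)+h(y)$, we get
$$(\nabla(rh))^2\le\big(h(x)+h(y)\big)\Big[4\big(\nabla\sqrt h\big)^2+h(y)(\nabla r)^2\Big].$$
The claim follows by Cauchy–Schwarz. ∎

### A.3 Proofs of the lemmas from Appendix A.1

Along a smooth family of protocols indexed by $\theta$, the product rule gives
$$\frac{dS}{d\theta}=\sum_{t=1}^T\sum_{x\in\mathcal X}p_{t-1}(x)\Big(\frac{dP_t}{d\theta}f_t\Big)(x). \tag{7}$$
Below, all quantities refer to the protocol at the current value of $\theta$.

**Proof of Lemma 5.** Interpolate by $c_t^\theta=c_te^{\theta\xi_t}$, where $\xi_t=\log(c'_t/c_t)$ on the common support and $\theta\in[0,1]$. Since $c_t^\theta\le(1-\theta)c_t+\theta c'_t$, each protocol is $\alpha$-lazy. Each has budget $F$. By (7) and (4),
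$$\frac{dS}{d\theta}=-\sum_t\sum_e\xi_t\,c_t^\theta\,\nabla h_t\,\nabla f_t.$$
Apply Lemma 8 with $r=1$ on $\mathcal X$. Here $R_t(r)=0$, because $h_t(\partial)=0$. Lemma 7 and Cauchy–Schwarz give
$$\Big|\frac{dS}{d\theta}\Big|\le2\varepsilon\sum_t\sqrt{\sigma_tA_t}\lesssim\varepsilon\sqrt F.$$
Integrate over $\theta$. ∎

**Proof of Lemma 6.** Interpolate the masses by $m_t^{1-\theta}(m'_t)^\theta$. Each protocol is $\alpha$-lazy, because these masses are at least $\min(m_t,m'_t)$. Each has budget $F$, by the triangle inequality. Put
$$g_t=f_{t-1}-f_t=\frac{D_tf_t}{m_t},\qquad I_t=\sum_xp_{t-1}(x)|g_t(x)|,$$
where $m_t$ now denotes the interpolated mass. By (7), $|dS/d\theta|\le\varepsilon\sum_tI_t$. It suffices to prove
$$\sum_tI_t\lesssim\sqrt{F+J}\,\log(eT). \tag{8}$$

Refine the partition from the definition of regularity so that the sum of $\rho(m_t,m_{t+1})$ within each interval is at most $\alpha/8$. The greedy construction of Appendix A.1 does this with at most $8F/\alpha$ extra cuts. Subintervals still satisfy the regularity condition.

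Fix one of the resulting intervals $\mathcal I$, with length $\ell$ and last point $t_+$. Set
$$\Gamma_{\mathcal I}=\Big(1+\sum_{t\in\mathcal I}\sigma_t\Big)^{1/2}\Big(\sum_{t\in\mathcal I}A_t\Big)^{1/2}.$$
Choose $\tau\in\mathcal I$ to maximize $(t_+-\tau+1)I_\tau$, and let $\psi=\operatorname{sign}g_\tau$. For $t\ge\tau$ and $x\in\mathcal X$, define
$$r_t(x)=\mathbb E[\psi(X_{\tau-1})\mid X_{t-1}=x],\qquad q_t=\mathbb E[\psi(X_{\tau-1})\,g_t(X_{t-1})],$$
with $r_t(x)=0$ if $p_{t-1}(x)=0$. Then $|r_t|\le1$ and $q_\tau=I_\tau$. We show that $q_t$ is small on average and varies slowly.

**Step 1: a bound on $\sum_t R_t(r_t)$.** Fix $y\in\mathcal X$ and put $\mu(x)=p_{t-1}(x)P_t(x,y)$ for $x\in\mathcal X$. We have $\sum_x\mu(x)=p_t(y)$. By the Markov property, $\sum_x\mu(x)r_t(x)=p_t(y)r_{t+1}(y)$. Hence
$$\sum_x\mu(x)r_t(x)^2-p_t(y)r_{t+1}(y)^2=\min_{z\in\mathbb R}\sum_x\mu(x)(r_t(x)-z)^2.$$
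The right side can only decrease if we replace $\mu$ by the smaller weights
$$\mu'(y)=\alpha p_{t-1}(y),\qquad\mu'(x)=c_t(x,y)\min\big(h_t(x),h_t(y)\big)\quad(x\ne y).$$
Laziness gives $\sum_{x\ne y}\mu'(x)\le(1-\alpha)p_{t-1}(y)$. So $y$ carries at least a fraction $\alpha$ of the mass of $\mu'$. By (5), the minimum is at least $\alpha\sum_x\mu'(x)(r_t(x)-r_t(y))^2$. Summing over $y\in\mathcal X$ gives
$$\sum_xp_{t-1}r_t^2-\sum_xp_tr_{t+1}^2\ge2\alpha R_t(r_t).$$
This telescopes to $\sum_{t=\tau}^{t_+}R_t(r_t)\le1/(2\alpha)$. With $w_t=(4\sigma_t+R_t(r_t))^{1/2}$, we obtain
$$\sum_{t=\tau}^{t_+}w_t^2\lesssim1+\sum_{t\in\mathcal I}\sigma_t. \tag{9}$$

**Step 2: $q_t$ is small on average.** We have $q_t=\sum_xr_th_t\,D_tf_t$. By (4) and Lemma 8, $|q_t|\le w_t\sqrt{A_t}$. Together with (9), this gives
$$\sum_{t=\tau}^{t_+}|q_t|\lesssim\Gamma_{\mathcal I}. \tag{10}$$

**Step 3: $q_t$ varies slowly.** Let $\tau\le t<t_+$. Apply $D_t$ to $f_t=f_{t+1}+g_{t+1}$, and use $D_{t+1}f_{t+1}=m_{t+1}g_{t+1}$. After dividing by $m_t$, we get
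$$g_t=P_tg_{t+1}+\Big(\frac{m_{t+1}}{m_t}-1\Big)g_{t+1}+\frac{(D_t-D_{t+1})f_{t+1}}{m_t}.$$
Multiply by $p_{t-1}r_t$ and sum over $\mathcal X$. The left side becomes $q_t$. The three terms on the right behave as follows.

- The first becomes $q_{t+1}$, by the Markov property.
- The second is at most $\frac2\alpha\rho(m_t,m_{t+1})I_{t+1}$ in absolute value. This uses $p_{t-1}\le p_t/\alpha$, and $|e^z-1|\le2|z|$ for $|z|\le1$.
- For the third, regularity gives $|c_t-c_{t+1}|\le2c_t/\ell$. By (4) and Lemma 8, its absolute value is at most $\frac2\ell w_tA_t(f_{t+1})^{1/2}$. Moreover, $A_t(f_{t+1})\lesssim A_{t+1}$, because $c_t\le e\,c_{t+1}$ and $h_t\le(e/\alpha)h_{t+1}$.

Sum these increments, using (9) and the bound $\alpha/8$ on the variation of the masses. For every $t\in[\tau,t_+]$, we obtain
$$I_\tau\le|q_t|+\frac14\max_{\tau\le u\le t}I_u+\frac{C\,\Gamma_{\mathcal I}}{\ell}, \tag{11}$$
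where $C$ depends only on $\alpha$.

**Step 4: combining the estimates.** Let $d=t_+-\tau+1\le\ell$, and consider the first $\lceil d/2\rceil$ times of $[\tau,t_+]$. Each such time $u$ has $t_+-u+1\ge d/2$, so the choice of $\tau$ gives $I_u\le2I_\tau$. By (10), one of these times $t$ has $|q_t|\lesssim\Gamma_{\mathcal I}/d$.

Use this $t$ in (11). The maximum contributes at most $I_\tau/2$, which we absorb on the left. Thus $dI_\tau\lesssim\Gamma_{\mathcal I}$. By the choice of $\tau$ again,
$$\sum_{t\in\mathcal I}I_t\le dI_\tau\sum_{j=1}^{\ell}\frac1j\lesssim\Gamma_{\mathcal I}\log(eT).$$
Finally, there are at most $J+8F/\alpha$ intervals. Cauchy–Schwarz and Lemma 7 give
$$\sum_{\mathcal I}\Gamma_{\mathcal I}\le\Big(J+\frac{8F}\alpha+\sum_t\sigma_t\Big)^{1/2}\Big(\sum_tA_t\Big)^{1/2}\lesssim\sqrt{F+J}.$$
This proves (8). ∎

## B Lower bounds

### B.1 Proof of Theorem 2

We call the chain with energy $H$ *planted*, and the chain with energy $H_0$ *null*. The null chain does not depend on $v$. Note that $L\ge4$ and $\log(eT)\le L$.

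**Step 1: the instance.** In both models $|\Omega|\le N^s$. A Gaussian union bound gives
$$\mathbb P\big(\max_\Omega|H_0|>sL\big)\le2N^se^{-sL^2/2}\le2e^{-L}.$$
From now on, fix $W$ with $\max_\Omega|H_0|\le sL$. Put $U=10L^2$ and
$$G_0=\{x\in\Omega:|\langle x,v\rangle|>U\omega\}.$$
For every fixed $x$,
$$\mathbb P_v(x\in G_0)\le2e^{-U}. \tag{12}$$
In the dense model this follows from Hoeffding's inequality. In the sparse model, with $r=\lfloor U\rfloor+1$, the probability is at most $\binom sr(s/N)^r\le1/r!\le e^{-r}$.

Outside $G_0$, equation (1) gives
$$|H-H_0|\le\eta:=U^k\lambda/\lambda_\star.$$
By (3), $\eta\le1$ if $c_k$ is small enough. Both energies are then bounded by $2sL$ outside $G_0$.

**Step 2: comparing hitting probabilities.** For $G\subseteq\Omega$, let $G^+$ consist of $G$ and all neighbors of its points. We prove the following claim.

> Fix $v$ and a set $G\supseteq G_0$. Start both chains from the same $x\notin G^+$ at the same time $t_0\le T$. Their probabilities of hitting $G^+$ by time $T$ differ by at most $1/4$.

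We may assume $t_0<T$. Let $\mathcal X=\Omega\setminus G^+$. For the null chain, put
$$m_t=e^{\beta_tH_0},\qquad c_t(x,y)=\tfrac12Q(x,y)\Psi(m_t(x),m_t(y)),\qquad c_t(x,\partial)=\sum_{y\in G^+}c_t(x,y).$$
Here $\Psi(z,w)=zw/(z+w)$ for Glauber dynamics, and $\Psi(z,w)=\min(z,w)$ for the Metropolis rule. Define $m'_t$ and $c'_t$ in the same way from $H$. Since $Q$ and $\Psi$ are symmetric, these are $\frac12$-lazy protocols on $\mathcal X$, indexed by $t_0<t\le T$. They describe the two chains killed on entering $G^+$.

No neighbor of $\mathcal X$ lies in $G_0$, so the bounds of Step 1 apply to every energy involved. The function $\Psi$ is nondecreasing and homogeneous of degree one. Changing all weights by a factor of at most $e^z$ therefore changes all conductances by a factor of at most $e^z$. Set
$$F=2BsL,\qquad\varepsilon=B\eta,\qquad\kappa_t=2sL|\beta_{t+1}-\beta_t|.$$
Both protocols have budget $F$, and their masses and conductances are within $\rho$-distance $\varepsilon$. Moreover, $\rho(c_t,c_{t+1})\le\kappa_t$ and $\sum_t\kappa_t\le F$.

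We next check that the null protocol is $J$-regular with $J=O(F+KL)$. Cutting at $t$ means separating $t$ from $t+1$. First cut between phases, and at the at most $F$ indices with $\kappa_t>1$. Let $j_0=\lceil\log_2T\rceil$. Give each remaining index class $j<j_0$ if $2^{-j-1}<\kappa_t\le2^{-j}$, and class $j_0$ if $\kappa_t\le2^{-j_0}$.

By monotonicity, each class forms a single run of indices within each phase. In a run of class $j$, cut at the first index and at every $2^j$-th index after it. This makes at most $1+2\sum_{\text{run}}\kappa_t$ cuts per run, and $O(F+KL)$ cuts in all. In each resulting interval of length $\ell\ge2$, all transitions belong to one class $j$, and $\ell\le2^j$. Hence $\kappa_t\le1/\ell$ there, as required.

For a constant $C_k$ depending only on $k$, we now have
$$\varepsilon F^{3/4}\log(eT)\le C_kL^{2k+2}B^{7/4}s^{3/4}\,\frac{\lambda}{\lambda_\star},$$
$$\varepsilon\sqrt{F+J}\,\log(eT)\le C_kL^{2k+2}B\sqrt{Bs+K}\,\frac{\lambda}{\lambda_\star}.$$
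By (3), one of these quantities is at most $C_kc_k$. For small enough $c_k$, Theorem 1 with $\varphi=1$ on $\mathcal X$ proves the claim.

**Step 3: amplification.** Define sets $G_1,G_2,\dots$ recursively. A state $x$ belongs to $G_{j+1}$ if, for some $t\in\{0,\dots,T\}$, the null chain started from $x$ at time $t$ visits $G_j^+$ during $[t,T]$ with probability greater than $1/4$. In particular, $G_j\subseteq G_j^+\subseteq G_{j+1}$.

We show by induction that, for every $x\notin G_j$ and every starting time,
$$\mathbb P(\text{the planted chain from }x\text{ hits }G_0\text{ by time }T)\le2^{-j}. \tag{13}$$
The case $j=0$ is trivial. Let $x\notin G_{j+1}$. The null chain from $x$ hits $G_j^+$ with probability at most $1/4$. By Step 2, the planted chain does so with probability at most $1/2$.

The planted chain cannot reach $G_0$ before entering $G_j^+$. When it first enters $G_j^+$ it is still outside $G_j$, because its previous state was not adjacent to $G_j$. The Markov property at that time and the induction hypothesis give (13) for $j+1$.

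**Step 4: the initial state is rarely in $G_j$.** Define a Markov kernel $M$ on $\Omega$ as follows. From $x$, choose a pair $0\le t\le t'\le T$ uniformly. Run the null chain from $x$ at time $t$ until time $t'$, reaching some state $y$. Then move to a uniform point of $\{y\}^+$. This kernel does not depend on $v$.

There are at most $(T+1)^2$ pairs of times, and $|\{y\}^+|\le N^2$. So every $x\in G_{j+1}$ satisfies
$$M(x,G_j)\ge\frac1{4(T+1)^2N^2}\ge e^{-3L}.$$
Iterating, every $x\in G_j$ satisfies $M^j(x,G_0)\ge e^{-3jL}$. Since $X_0$ and $M$ are independent of $v$, (12) gives $\mathbb E\,M^j(X_0,G_0)\le2e^{-U}$. By Markov's inequality,
$$\mathbb P(X_0\in G_j)\le2e^{3jL-U}. \tag{14}$$

**Step 5: conclusion.** Take $j=\lceil2L\rceil\le3L$. By (13) and (14), the planted chain hits $G_0$ by time $T$ with probability at most
$$4^{-L}+2e^{-L^2}\le e^{-L}.$$
Adding the probability $2e^{-L}$ excluded in Step 1 proves the theorem. ∎

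### B.2 Proofs of Corollary 3 and Proposition 4

**Proof of Corollary 3.** For large $N$ we have $\log N\le L/2$, so $\log(NT)\le L$ for each run. Also $L^{2k+2}=s^{\gamma/2}$. In the first case, $B^{7/4}s^{3/4}\le s^{3/4+7b/4}$. In the second case, $B\sqrt{Bs+K}\le\sqrt2\,s^{1/2+3b/2}$. Thus (3) holds for large $N$ in either case.

Apply Theorem 2 to each run and take a union bound. Finally, $\omega\le\sqrt s$ and $L^2\le s^{1/8}$, so $L^2\omega=o(s)$. ∎

**Proof of Proposition 4.** The factor $\frac12$ was used only to make the protocols in Step 2 of Appendix B.1 lazy. We show that they are lazy without it, with high probability.

Let $x^i$ be $x$ with coordinate $i$ flipped. For $I\subseteq\{1,\dots,N\}$, every entry of the tensor $\sum_{i\in I}\big((x^i)^{\otimes k}-x^{\otimes k}\big)$ has absolute value at most $2k$. Hence $\sum_{i\in I}(H_0(x^i)-H_0(x))$ is a centered Gaussian with variance at most $4k^2N$. By a union bound over $x$ and $I$, all these sums are at most $4kN$, except with probability $4^Ne^{-2N}\le e^{-N/2}$.

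On this event, for every $x$, at least half of the indices $i$ satisfy $H_0(x^i)-H_0(x)\le8k$. If $x\notin G_0^+$, the same indices satisfy $H(x^i)-H(x)\le8k+2$. Both chains therefore stay at such an $x$ with probability at least
$$\alpha=\frac1{2\big(1+e^{\bar\beta(8k+2)}\big)}.$$
The proof of Theorem 2 now applies with this value of $\alpha$, which changes only the constant in Theorem 1. ∎
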